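# Differential Privacy for Drifting Databases

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential privacy limits what an analysis can reveal about any one person in a database. When the database grows in phases, an analyst may want to follow the composition of the incoming population on many queries at once. Kim [Kim17] conjectured that if this composition changes little between phases, then a mechanism that remembers its earlier answers can do better in later phases than one that starts over.

We determine how fast the composition can change while still being tracked privately. Suppose that each phase brings $n$ rows, and that the vector of $k$ true answers moves in each phase by an element of an arbitrary symmetric convex set. Let $H(W)$ be the number of bits needed to describe, to accuracy $\alpha$, the change over $W$ phases. Up to logarithmic factors, and apart from a sampling condition that is needed even without privacy, $(\varepsilon,\delta)$-private tracking is possible if and only if
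$$H(W)\le(\varepsilon\alpha nW)^2\quad\text{for every }W\ge1.$$
The corresponding limit is $(\varepsilon\alpha n)^2W$ without memory, and $\varepsilon\alpha nW$ under pure privacy.

Memory can therefore help exponentially. If the answers move a Euclidean distance $\alpha$ per phase, the number of rows needed per phase is polylogarithmic in $k$. It grows as $k^{1/4}$ without memory and as $k^{1/2}$ under pure privacy. We also find the optimal phase size for every family of predicates under drift in total variation.

## 1 Introduction

### 1.1 Privacy and Change Over Time

A health agency receives a new batch of patient records every week. It wants to publish the current prevalence of each of $k$ conditions, and to go on doing so indefinitely. One week's records are too few to estimate all $k$ numbers under differential privacy [DMNS06]. Several years of records are enough, but they are out of date. The agency's hope is that this week resembles last week, so that only the difference has to be learned.

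We identify a row with its vector of values on the $k$ queries, an element of $[-1,1]^k$. Phase $t$ brings $n$ independent rows with mean $\mu_t$.

**Definition 1.1 (Drift, informally).** A stream has drift $\mathcal D\subseteq\mathbb R^k$ if $\mu_{t+1}-\mu_t\in\mathcal D$ for all $t$.

**Definition 1.2 (Tracking, informally).** A mechanism tracks $\mathcal D$ to accuracy $\alpha$ if, in each sufficiently late phase $t$ of such a stream, all its answers are likely to be within $\alpha$ of $\mu_t$.

The set $\mathcal D$ can express that few answers move, that many move slightly, that they move in a few common directions, or that a small part of the population is replaced. Only utility depends on this assumption. Privacy must hold for all inputs, with one budget for the entire infinite stream.

### 1.2 Windows, Trees and Caches

Without privacy, the standard response to drift is to average over a recent window [HL94, BL97]. Adding Gaussian noise to the averages requires about $\sqrt k/(\varepsilon\alpha)$ rows in the window, and this dependence on $k$ is necessary for a static database [BUV14].

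Tree mechanisms [DNPR10, CSS11] and the general methods for growing and dynamic databases [CKLT18, QY22] carry static guarantees over to streams. They do not exploit similarity between phases, so they inherit the static cost.

Other mechanisms keep a cache of earlier answers and refresh it when a private test detects a change. Examples include [KPXP14] and, in the local model, [JRUW18], whose error depends on the number of changes. This works well when changes are rare. Suppose, however, that the answers move a Euclidean distance $\alpha$ per phase. One answer might move by $\alpha$, so the window must be short. All the answers might instead move by $\alpha/\sqrt k$, and then about $\sqrt k$ of them go stale per phase. Refreshing that many from a short window takes about $k^{1/4}/(\varepsilon\alpha)$ rows.

### 1.3 The Median Mechanism and the Memory Conjecture

The median mechanism [RR10] maintains a set of candidate databases and proposes their median answer to each query. It pays in privacy mainly when the proposal is wrong, and each such *hard* query eliminates many candidates. Private multiplicative weights and its generalizations follow the same pattern [HR10, GRU12].

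Kim [Kim17] compared restarting the median mechanism in each phase with carrying its candidates forward, and proved essentially the same guarantee for both. The thesis conjectures, informally, that memory improves later phases when the data and queries change little.

We study this question for the current composition $\mu_t$. Averages over the entire database can be viewed as the long-window case. We compare the best mechanism that has memory with the best that has none, and we allow the latter to reread all the data in every phase.

### 1.4 Our Results

Let $H(W)$ be the logarithm of the number of cubes of radius $\alpha$ needed to cover $W\mathcal D$. To each of three classes of mechanisms we assign a *capacity*.

| Class of mechanisms | $\operatorname{cap}(W)$ |
|---|---|
| $(\varepsilon,\delta)$-private | $(\varepsilon\alpha nW)^2$ |
| $(\varepsilon,\delta)$-private and memoryless | $(\varepsilon\alpha n)^2W$ |
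| $\varepsilon$-private | $\varepsilon\alpha nW$ |

The following statements hold up to logarithmic factors.

1. **A mechanism.** In each class, $\mathcal D$ can be tracked whenever it can be tracked without privacy and $H(W)\le\operatorname{cap}(W)$ for all $W$ (Theorem 3.1). One efficient mechanism, which is not told $\mathcal D$, achieves this for all sets invariant under sign changes of coordinates.

2. **A matching lower bound.** These conditions are necessary for every symmetric convex $\mathcal D$, in each of the three classes (Theorem 4.1).

3. **The value of memory.** For Euclidean drift, memory reduces the dependence of the phase size on $k$ from $k^{1/4}$ to polylogarithmic. We give the answer for every $\ell_p$ norm (Corollary 5.1). For drift in total variation, we determine the phase size for every family of predicates on every universe (Theorem 5.2).

Our mechanism runs one median mechanism at each dyadic time scale. The candidates at a scale describe the *difference* from the next longer scale. Slow changes are then learned from long windows, and a window twice as long can afford four times as many hard queries. The lower bound shows that this quadratic growth requires both memory and $\delta>0$.

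The tools we use are established: the median mechanism, the sparse vector technique, dyadic telescoping as in tree mechanisms, packing [HT10], and fingerprinting [BUV14, BSU17]. The contribution is the layered mechanism and the characterization it yields.

Section 2 fixes definitions. Sections 3 and 4 prove the two directions, and Section 5 derives the consequences.

## 2 Preliminaries

We write $(\varepsilon,\delta)$ for privacy and $(\alpha,\beta)$ for utility, which differs from the lettering of [Kim17]. Throughout, $0<\varepsilon\le1$ and $0<\alpha\le\alpha_0$ for a small absolute constant $\alpha_0$. The letter $C$ denotes absolute constants.

After each phase arrives, the analyst asks up to $k$ queries, each an index $i\in[k]$, in any adaptive order. Two streams are *neighboring* if they differ in one row.

**Definition 2.1.** A mechanism is $(\varepsilon,\delta)$-private if, for every analyst and every two neighboring streams, the laws $P,Q$ of the full transcripts satisfy $P(E)\le e^\varepsilon Q(E)+\delta$ for all events $E$. When $\delta=0$ it is $\varepsilon$-private.

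**Definition 2.2.** A *drift set* is a compact convex set $\mathcal D=-\mathcal D\subseteq[-2,2]^k$. In a *$\mathcal D$-stream*, all rows are independent, the $n$ rows of phase $t$ have a common distribution on $[-1,1]^k$ with mean $\mu_t$, and $\mu_{t+1}-\mu_t\in\mathcal D$.

A mechanism is *$(\alpha,\beta)$-useful at phase $t$* if, on every $\mathcal D$-stream, with probability at least $1-\beta$ it answers each query $i$ of that phase within $\alpha$ of $\mu_{t,i}$.

**Definition 2.3.** A mechanism is *memoryless* if it answers each phase from the rows received so far and fresh randomness, with no access to its earlier answers or coins.

Let $N(A,r)$ be the least number of closed $\ell_\infty$ balls of radius $r$ that cover $A$. Put
$$R=\max_{v\in\mathcal D}\|v\|_\infty,\qquad H(W)=\log_2N(W\mathcal D,\alpha)\quad(W\ge1\text{ real}).$$
All three capacities satisfy
$$\lambda\operatorname{cap}(W)\le\operatorname{cap}(\lambda W)\le\lambda^2\operatorname{cap}(W)\qquad(\lambda\ge1).\tag{2.1}$$

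We use three published results.

**Lemma 2.4 (Sparse vector [DR14, Theorem 3.23]).** Draw $\rho\sim\mathrm{Lap}(2s/\varepsilon')$. For adaptively chosen queries $z$ of sensitivity $s$, report whether $z+\mathrm{Lap}(4s/\varepsilon')\ge T+\rho$, and stop at the first positive report. This interaction is $\varepsilon'$-private.

**Lemma 2.5 (Composition [VW21, BS16]).** Consider interactive mechanisms that are $\varepsilon_1,\dots,\varepsilon_r$-private and are queried in any interleaved order. Together they are $(\sum_i\varepsilon_i)$-private. With $V=\sum_i\varepsilon_i^2$, they are also $\big(V/2+\sqrt{2V\ln(1/\delta)},\ \delta\big)$-private.

**Lemma 2.6 (Shattering [ABCH97]).** There is an absolute constant $\kappa\in(0,1]$ with the following property. Let $U\subseteq[-1,1]^k$ have at least two points, with pairwise $\ell_\infty$ distances greater than $1/4$. Then there are a set $S\subseteq[k]$ with $|S|\ge\kappa\log_2|U|/\ln^2(2k)$ and levels $(z_i)_{i\in S}$ such that, for each $y\in\{\pm1\}^S$, some $u\in U$ satisfies $y_i(u_i-z_i)\ge\kappa$ for all $i\in S$.

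## 3 The Layered Median Mechanism

### 3.1 Mechanism

Fix one of the three classes and its capacity. Let
$$L=C_0\ln\frac{kn}{\alpha\beta\varepsilon\delta},\qquad\gamma=\frac{\alpha}{L},$$
where $C_0$ is a sufficiently large absolute constant. In the pure class, omit $\delta$ from $L$.

At *level* $j$, the phases are divided into consecutive blocks of length $2^j$. Let $B_j(t)$ be the latest such block that is complete once phase $t$ has arrived. Each query passes from the highest level to the lowest. A level receives an estimate from the level above and corrects it using its own, more recent block.

Level $j$ has a finitely supported prior $\pi_j$ on correction vectors in $\mathbb R^k$. We use two kinds.

- The *cover prior* is uniform on the centers of a smallest cover of $2^{j+2}\mathcal D$ by cubes of radius $\gamma$.
- Under the *sparse prior*, the coordinates are independent. Each is zero with probability $1-1/(2k)$, and is otherwise uniform on the nonzero multiples of $\gamma$ in $[-2,2]$.

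The highest level always uses the sparse prior.

**Algorithm 1** (The layered median mechanism).

- **Upon initialization:**
  - Let $j_0$ be the least $j\ge0$ with $n2^j\ge L^3/\alpha^2$ and $\operatorname{cap}(2^j)\ge L^7$.
  - Let $J$ be the least $j\ge j_0$ with $\operatorname{cap}(2^j)\ge L^7k$.
  - For $j_0\le j\le J$, set the budget $m_j=\lfloor\operatorname{cap}(2^j)/L^6\rfloor$ and the threshold $T_j=(6(J-j)+4)\gamma$.
  - Answer $0$ to all queries before phase $2^J$.
- **Upon receipt of phase $t\ge2^J$,** reset every level $j$ such that $2^j$ divides $t$. In the memoryless class, reset every level. To reset level $j$:
  - Let $\bar x^j$ be the average of the rows in $B_j(t)$.
  - Let $\mathcal C_j$ be the support of $\pi_j$, let $h_j=0$, and draw $\rho_j\sim\mathrm{Lap}(4\gamma/L)$.
- **Upon receipt of query $i$,** let $a=0$. For $j=J,J-1,\dots,j_0$, repeat the following while $\mathcal C_j\ne\emptyset$ and $h_j<m_j$:
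  - Let $g$ be a median of $c_i$, for $c$ distributed as $\pi_j$ conditioned on $\mathcal C_j$.
  - If $\mathrm{Test}_j(\bar x^j_i-a-g)$ is hard, delete from $\mathcal C_j$ all $c$ with $c_i\le g$.
  - Otherwise, if $\mathrm{Test}_j(a+g-\bar x^j_i)$ is hard, delete all $c$ with $c_i\ge g$.
  - Otherwise, add $g$ to $a$ and leave level $j$.

  After the last level, output $a$.
- **To evaluate $\mathrm{Test}_j(z)$,** draw $\nu\sim\mathrm{Lap}(8\gamma/L)$. If $z+\nu\ge T_j+\rho_j$, then increment $h_j$, redraw $\rho_j$, and return *hard*. Otherwise return *easy*.

**Theorem 3.1.** In each class, Algorithm 1 has the privacy guarantee of that class on all inputs. Suppose that
$$H(W)\le\frac{\operatorname{cap}(W)}{L^{10}}\ \text{ for all }W\ge1,\qquad\text{and}\qquad n\ge\frac{L^4\min(1,R/\alpha)}{\alpha^2}.\tag{3.1}$$
Then, with cover priors below level $J$, it is $(\alpha,\beta)$-useful at every phase $t$ such that $\operatorname{cap}(t)\ge L^8k$ and $nt\ge L^4/\alpha^2$.

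If $\mathcal D$ is invariant under changing the signs of coordinates, the same holds with the sparse prior at every level.

There is no time horizon in this theorem. The condition on $t$ is a start-up period in which the unknown initial composition is learned.

With sparse priors, the algorithm does not depend on $\mathcal D$. Each $\mathcal C_j$ is then a product of grid intervals, and a query involves only one of its factors. Each phase therefore takes time $nk\cdot\operatorname{poly}(L)$.

### 3.2 Utility Analysis

Fix a phase $t$ as in the theorem. By (2.1), the largest power of two that is at most $t$ satisfies the conditions defining $j_0$ and $J$. Hence $t\ge2^J$.

The *current run* of a level is its activity from its last reset through phase $t$. Whenever a level is reset, so are all lower levels. Thus the current run of level $j$ lies within that of level $j+1$.

Let $\bar\mu^j$ be the average of $\mu_s$ over $s\in B_j(t)$, and put $\bar\mu^{J+1}=0$. The correction that level $j$ must learn is
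$$v^j=\bar\mu^j-\bar\mu^{j+1}.$$

We first bound the random errors. We then show that each correction has a short description, and that this is enough for every level to succeed. Finally we bound the staleness of the lowest level.

**Lemma 3.2.** We have $J+1\le L/12$. With probability at least $1-\beta$, every level satisfies $\|\bar x^j-\bar\mu^j\|_\infty\le\gamma$, and every Laplace variable drawn in the current runs has magnitude at most $\gamma/2$.

*Proof.* Each capacity satisfies $(\varepsilon\alpha)^2W\le\operatorname{cap}(W)\le(nW)^2$. Hence $2^J\le2L^7k/(\varepsilon\alpha)^2$ and $m_j\le(n2^J)^2$. The first claim follows when $C_0$ is large.

Every block used has at least $L/\gamma^2$ rows. By Hoeffding's inequality, a given coordinate of its average errs by more than $\gamma$ with probability at most $2e^{-L/2}$. There are at most $k(J+1)$ such coordinates.

A run of level $j$ handles at most $k2^j$ queries and draws at most $2k2^j+3m_j+1$ Laplace variables. Each exceeds $\gamma/2$ in magnitude with probability at most $e^{-L/16}$.

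The total number of bad events is bounded by a fixed polynomial in $L$ and $kn/(\varepsilon\alpha)$. A union bound completes the proof for large $C_0$. □

**Lemma 3.3.** For every level $j$ there is a vector $c^j$ with $\|c^j-v^j\|_\infty\le\gamma$ and $\log_2(1/\pi_j(c^j))<m_j$.

*Proof.* Write $K=\operatorname{cap}(2^j)$. Since $K\ge L^7$, we have $m_j>K/(2L^6)$.

Let $j<J$. The vector $v^j$ is an average of differences $\mu_s-\mu_{s'}$ with $|s-s'|\le2^{j+2}$. Convexity and symmetry give $v^j\in2^{j+2}\mathcal D$. By (3.1) and (2.1),
$$\log_2N(2^{j+2}\mathcal D,\gamma)=H(4L2^j)\le\frac{16K}{L^8}\le\frac{K}{L^7}.\tag{3.2}$$
This proves the claim for a cover prior.

For a sparse prior, let $s$ be the number of coordinates with $|v^j_i|>\gamma$. We claim that $s\le K/L^7$. At level $J$, this holds because $s\le k$. At a lower level, $\mathcal D$ is sign-invariant by assumption. Changing the signs of these $s$ coordinates gives $2^s$ points of $2^{j+2}\mathcal D$ at pairwise distances greater than $2\gamma$, so the claim follows from (3.2).

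Round those $s$ coordinates toward zero to multiples of $\gamma$, and set the others to zero. Since $(1-1/(2k))^k\ge1/2$, the resulting vector $c^j$ satisfies
$$\log_2\frac1{\pi_j(c^j)}\le1+s\log_2\frac{8k}{\gamma}\le1+\frac{sL}{4}\le\frac{K}{2L^6}.\qquad\square$$

**Lemma 3.4.** On the event of Lemma 3.2, whenever a query $i$ leaves level $j$ during its current run,
$$|a-\bar\mu^j_i|\le6(J-j+1)\gamma.$$

*Proof.* We use downward induction on $j$. The value $a$ entering level $j$ is within $6(J-j)\gamma$ of $\bar\mu^{j+1}_i$. At level $J$ both are zero, and below it this is the induction hypothesis. Therefore
$$|\bar x^j_i-a-c^j_i|\le|\bar x^j_i-\bar\mu^j_i|+|\bar\mu^{j+1}_i-a|+|v^j_i-c^j_i|\le T_j-2\gamma.\tag{3.3}$$

If the first test is hard, then $\bar x^j_i-a-g\ge T_j-\gamma$. By (3.3), $c^j_i>g$, so $c^j$ is not deleted. The second test is symmetric. Thus $c^j$ survives the entire run.

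Each hard test deletes at least half of the remaining prior mass. There are consequently at most $\log_2(1/\pi_j(c^j))<m_j$ hard tests. The budget is never exhausted, and every query leaves the level after two easy tests.

Those tests give $|\bar x^j_i-(a+g)|\le T_j+\gamma$. Adding the sampling error gives $T_j+2\gamma=6(J-j+1)\gamma$. □

**Lemma 3.5.** We have $\|\bar\mu^{j_0}-\mu_t\|_\infty\le\alpha/2$.

*Proof.* If $j_0=0$, then $\bar\mu^{j_0}=\mu_t$. Otherwise put $W=2^{j_0-1}$. All phases of $B_{j_0}(t)$ are within $4W$ of $t$, so it suffices to show that $8WR\le\alpha$.

Suppose that $8WR>\alpha$. Then $\min(1,R/\alpha)\ge1/(8W)$, and (3.1) gives $nW\ge L^3/\alpha^2$. Also, no single cube of radius $\alpha$ covers $8W\mathcal D$, so $H(8W)\ge1$. Hence
$$\operatorname{cap}(W)\ge\operatorname{cap}(8W)/64\ge L^{10}/64\ge L^7.$$
These two inequalities contradict the minimality of $j_0$. □

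By Lemmas 3.2 and 3.4, every answer in phase $t$ is within $6(J+1)\gamma\le\alpha/2$ of the corresponding coordinate of $\bar\mu^{j_0}$. Lemma 3.5 completes the proof of utility.

### 3.3 Privacy Analysis

The candidate sets and the answers are determined by the queries and the test outcomes. Given the earlier outcomes, the argument of a test at level $j$ has sensitivity $2/(n2^j)$. The tests that share one value of $\rho_j$ therefore form an instance of Lemma 2.4, with privacy parameter
$$\varepsilon_j=\frac{L^2}{\alpha n2^j}.$$

Fix two neighboring streams. The changed row belongs to one block at each level. Instances on other blocks can be simulated without that row, so they do not contribute to the privacy loss.

With memory, at most $m_j$ instances at level $j$ read the row. Without memory, a block is used in $2^j$ phases, so at most $2^jm_j$ instances read it.

In the pure class, $m_j\varepsilon_j\le\varepsilon/L^4$, and the sum over the levels is at most $\varepsilon$.

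In the other two classes, the definitions of the capacities give, respectively,
$$m_j\varepsilon_j^2\le\varepsilon^2/L^2\qquad\text{and}\qquad2^jm_j\varepsilon_j^2\le\varepsilon^2/L^2.$$
Lemma 2.5 applies with $V\le\varepsilon^2/(12L)$. Since $\ln(1/\delta)\le L$, the resulting privacy parameter is at most $\varepsilon/24+\varepsilon/\sqrt6\le\varepsilon$. This proves Theorem 3.1. □

## 4 A Matching Lower Bound

### 4.1 Hard Streams

**Theorem 4.1.** Let $\mathcal D$ be any drift set, and let $\delta\le\varepsilon^2\alpha/k$. Suppose that a mechanism in one of the three classes is $(\alpha,1/100)$-useful at all sufficiently late phases. Then, for the capacity of that class,
$$H(W)\le C\ln^2(2k)\ln(1/\alpha)\operatorname{cap}(W)\ \text{ for all }W\ge1,\qquad\text{and}\qquad n\ge\frac{\min(1,R/\alpha)}{C\alpha^2}.$$

In this section the analyst asks all $k$ queries in a fixed order, and $a_t$ denotes the vector of answers. For a memoryless mechanism, the vectors $a_t$ are independent given the stream. Let $t_0$ be a phase after which the mechanism is useful.

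The hard streams introduce a small subpopulation gradually. Choose a fixed row $x^\circ$, a distribution $G$ on rows with mean $u$, a number $b\in(0,1]$, and an integer $w\ge1$.

- Through phase $t_0$, every row is $x^\circ$.
- In phase $t_0+j$, each row is independently *active* with probability $b\min(1,j/w)$. An active row is drawn from $G$, and every other row is $x^\circ$.

This is a $\mathcal D$-stream if $(b/w)(u-x^\circ)\in\mathcal D$. Its mean is $(1-b)x^\circ+bu$ from phase $t_0+w$ onward. The expected number of active rows through phase $t_0+2w$ is at most $2bwn$.

### 4.2 What the Active Rows Can Reveal

For pure privacy we use a packing argument.

**Lemma 4.2.** Let $U$ be a set of at least two rows, with pairwise $\ell_\infty$ distances greater than $2\alpha/b$. Suppose that an $\varepsilon$-private mechanism is $(\alpha,1/100)$-useful on the hard streams in which $G$ is a point of $U$. Then $\ln|U|\le40\varepsilon bwn$.

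*Proof.* Fix $u\in U$. With probability at least $0.89$, there are at most $20bwn$ active rows through phase $t_0+w$, and $a_{t_0+w}$ is within $\alpha$ of $(1-b)x^\circ+bu$.

By group privacy, the output lies in this cube with probability at least $0.89e^{-20\varepsilon bwn}$ on the constant stream $x^\circ$. The cubes are disjoint, so $\ln|U|\le20\varepsilon bwn+\ln(1/0.89)$. The last term is at most $\frac12\ln|U|$. □

For the other two classes we use fingerprinting. To treat them together, we measure the effect of a row by the Hellinger distance, $d_H(P,Q)^2=\int(\sqrt p-\sqrt q)^2$.

**Lemma 4.3.** Suppose that $P,Q$ satisfy the $(\varepsilon,\delta)$ inequality in both directions, and that $\delta\le\varepsilon^2/40$. Then $d_H(P,Q)\le\varepsilon$, and every bounded function $A$ satisfies
$$\mathbb E_PA-\mathbb E_QA\le3\,d_H(P,Q)\sqrt{\mathbb E_QA^2}+4\delta\|A\|_\infty.$$

*Proof.* On $\{p>q\}$, put $\bar p=\min(p,e^\varepsilon q)$. Then $\int(p-\bar p)\le\delta$, and
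$$(\sqrt p-\sqrt q)^2\le2(p-\bar p)+2(e^{\varepsilon/2}-1)^2\min(p,q).$$
The region $\{q>p\}$ is symmetric. Hence $d_H^2\le4\delta+2(0.65\varepsilon)^2\le\varepsilon^2$.

For the second claim, let $B=\{p>4q\}$. Since $P(B)\le eP(B)/4+\delta$, we have $P(B)\le4\delta$. Thus $B$ contributes at most $4\delta\|A\|_\infty$. Outside $B$, we have $|p-q|\le3\sqrt q\,|\sqrt p-\sqrt q|$, and Cauchy–Schwarz gives the other term. □

**Lemma 4.4.** Let $S\subseteq[k]$ have size $f\ge1$, and let $\kappa'\in(0,1]$ satisfy $b\kappa'\ge10\alpha$. For each $y\in\{\pm1\}^S$, let $u^y$ be a row whose restriction to $S$ is $\kappa'y$.

Suppose that an $(\varepsilon,\delta)$-private mechanism, with $\delta\le\varepsilon^2\alpha/k$, is $(\alpha,1/100)$-useful on all hard streams in which $G$ is supported on these rows. Then $f\le C(\varepsilon bnw)^2$. If the mechanism is memoryless, then $f\le C(\varepsilon bn)^2w$.

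*Proof.* Draw $\theta$ uniformly from $[-1,1]^S$. Let each active row $r$ be $u^{y_r}$, where $y_r$ has independent signs with mean $\theta$. Let $I$ be the set of active rows through phase $t_0+2w$. This set is independent of $\theta$.

For $t_0+w<t\le t_0+2w$, define $\hat\theta_t$ by restricting $(a_t-(1-b)x^\circ)/(b\kappa')$ to $S$ and clipping it to $[-1,1]^S$. With probability at least $0.99$, it is within $1/10$ of $\theta$ in every coordinate. Hence $\mathbb E\|\hat\theta_t-\theta\|_2^2\le f/20$.

*Accuracy forces correlation.* We recall the fingerprinting calculation of [BSU17]. Condition on $I$ and fix $i\in S$. Put $F(z)=\mathbb E[\hat\theta_{t,i}\mid\theta_i=z]$. Differentiating the law of the signs gives
$$\mathbb E\Big[(\hat\theta_{t,i}-z)\sum_{r\in I}(y_{r,i}-z)\ \Big|\ \theta_i=z\Big]=(1-z^2)F'(z).$$
After integration by parts, the average over $z$ is $2\,\mathbb E[\theta_i\hat\theta_{t,i}]$. This is at least $1/3-\mathbb E(\hat\theta_{t,i}-\theta_i)^2$.

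Write $A_{r,t}=\langle\hat\theta_t-\theta,\ y_r-\theta\rangle$. Summing over $i$ and averaging over $I$, we obtain
$$\mathbb E\sum_{r\in I}A_{r,t}\ge f/4.\tag{4.1}$$

*Privacy limits correlation.* Form a neighboring stream by resampling $y_r$. Let $d_{r,t}$ be the Hellinger distance between the laws of $a_t$ on the two streams.

Given $\theta$ and $I$, the output on the resampled stream is independent of $y_r$. On that output, the statistic $A_{r,t}$ has mean zero and second moment at most $4f$. It is always at most $4f$ in magnitude. Apply Lemma 4.3 to each fixed $\theta$ and pair of streams, and then average using Cauchy–Schwarz:
$$\mathbb E[A_{r,t}\mid I]\le6\sqrt{f\,\mathbb E[d_{r,t}^2\mid I]}+16\delta f.\tag{4.2}$$

In general, $d_{r,t}\le\varepsilon$ and $\delta f\le\varepsilon\sqrt f$. Equations (4.1) and (4.2) give $f/4\le44\varepsilon bwn\sqrt f$, which is the first claim.

*Without memory, the phases must share the budget.* Their outputs are independent given the stream, and Hellinger affinity is multiplicative. Applying Lemma 4.3 to the joint output of the $w$ phases gives
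$$\prod_t\big(1-d_{r,t}^2/2\big)\ge1-\varepsilon^2/2\ge e^{-\varepsilon^2}.$$
Thus $\sum_td_{r,t}^2\le2\varepsilon^2$. Summing (4.1) and (4.2) over the phases and using Cauchy–Schwarz,
$$wf/4\le2bwn\big(6\varepsilon\sqrt{2wf}+16w\delta f\big).$$
Put $Y=(\varepsilon bn)^2w$. Since $\delta f\le\varepsilon^2\alpha\le\varepsilon^2bn$, this gives $f\le68\sqrt{fY}+128Y$. Hence $f\le CY$. □

### 4.3 From Hard Streams to Entropy

For $r>0$, let $2^{m(r)}$ be the largest size of a subset of $\mathcal D\cap[-2r,2r]^k$ with pairwise $\ell_\infty$ distances greater than $r/2$. Scaling toward the origin shows that $m$ is nonincreasing.

**Lemma 4.5.** Under the hypotheses of Theorem 4.1, $m(r)\le C\ln^2(2k)\operatorname{cap}(\alpha/r)$ for all $r\le\alpha$.

*Proof.* Assume that $m(r)>0$. Divide an extremal set by $2r$ to obtain $U\subseteq[-1,1]^k$, with pairwise distances greater than $1/4$. Set
$$x^\circ=0,\qquad w=\lceil5\alpha/(\kappa r)\rceil,\qquad b=2rw.$$
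Then $w\le C\alpha/r$ and $10\alpha/\kappa\le b\le C\alpha\le1$. Moreover, $(b/w)\operatorname{conv}(\pm U)\subseteq\mathcal D$. Every distribution on $\operatorname{conv}(\pm U)$ therefore gives a $\mathcal D$-stream.

In the pure class, apply Lemma 4.2.

In the other classes, take $S$ from Lemma 2.6. For $y\in\{\pm1\}^S$, half the difference of the witnesses for $y$ and $-y$ is a point $u\in\operatorname{conv}(\pm U)$ with $y_iu_i\ge\kappa$ on $S$. The projection of $\operatorname{conv}(\pm U)$ onto $S$ thus has support function at least $\kappa\|\cdot\|_1$, so it contains $[-\kappa,\kappa]^S$.

This supplies the rows $u^y$ required by Lemma 4.4, with $\kappa'=\kappa$. That lemma gives $|S|\le C\operatorname{cap}(\alpha/r)$, while $|S|\ge\kappa\,m(r)/\ln^2(2k)$. □

*Proof of Theorem 4.1.* Intersect $\mathcal D$ with a cube of radius $2r$, and choose a maximal subset with pairwise distances greater than $r$. This subset is an $r$-cover of the intersection. Subtracting one of its points and dividing by two gives a set of the kind counted by $m(r)$. Hence
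$$\log_2N(\mathcal D,r)\le\log_2N(\mathcal D,2r)+m(r).$$
Iterate from $r=\alpha/W$ until $r\ge2$, using $m(r)\le m(\alpha)$ when $r>\alpha$. This gives
$$H(W)\le\sum_{j\ge0:\ 2^j\le W}m(2^j\alpha/W)+\log_2(4/\alpha)\,m(\alpha).$$
Lemma 4.5 and (2.1) now yield the first inequality of the theorem.

For the second, assume that $R>0$. Take $v\in\mathcal D$ with $\|v\|_\infty=R$, and put $u=v/R$ and $w=\lceil2\alpha/R\rceil$. Consider two streams with rows in $\{u,-u\}$. Both have mean zero through phase $t_0$. Over the next $w$ phases, their means move linearly to $2\alpha u$ and $-2\alpha u$, where they remain.

Both are $\mathcal D$-streams, and a useful answer at phase $t_0+w$ distinguishes them. Their relative entropy up to that phase is at most $Cnw\alpha^2$. Pinsker's inequality gives $nw\alpha^2\ge1/C$, and $w\le3\max(1,\alpha/R)$. This argument does not use privacy. □

The theorem also holds when rows are restricted to $\{\pm1\}^k$, that is, for predicate queries. Round each coordinate without bias, and regard the rounding coins as part of the stream in the proofs above.

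## 5 The Value of Memory

In this section $\beta=1/100$, and $0<\delta\le\varepsilon^2\alpha/k$ in the two approximate classes. The notation $\tilde\Theta$ hides factors polylogarithmic in $k/(\alpha\varepsilon\delta)$, with $\delta$ omitted in the pure class.

### 5.1 Drift in an $\ell_p$ Norm

**Corollary 5.1.** Let $\mathcal D=\{v:\|v\|_p\le\alpha\}$, where $1\le p\le\infty$. The least phase size that permits tracking to accuracy $\alpha$ is
$$n=\tilde\Theta\Big(\frac1{\alpha^2}+\frac{k^{\eta}}{\varepsilon\alpha}\Big),$$
where the exponent $\eta$ is as follows.

| Class | General $p$ | $p=1$ | $p=2$ | $p=\infty$ |
|---|---|---|---|---|
| $(\varepsilon,\delta)$-private | $\max(0,\frac12-\frac1p)$ | $0$ | $0$ | $1/2$ |
| $(\varepsilon,\delta)$-private and memoryless | $\frac12-\frac1{2p}$ | $0$ | $1/4$ | $1/2$ |
| $\varepsilon$-private | $1-\frac1p$ | $0$ | $1/2$ | $1$ |

The efficient version of Algorithm 1 attains every entry.

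*Proof.* A vector in $W\mathcal D$ has at most $\min(k,W^p)$ coordinates larger than $\alpha$ in magnitude. For $p=\infty$, read this quantity as $k$. Recording the positions and rounded values of these coordinates gives
$$H(W)\le\min(k,W^p)\log_2(2kW+1).$$
Conversely, for each integer $1\le s\le k$, the set $2s^{1/p}\mathcal D$ contains an $s$-dimensional cube of radius $2\alpha$. Hence $H(2s^{1/p})\ge s$.

It follows that, up to logarithmic factors,
$$\sup_W\frac{\sqrt{H(W)}}{W}=k^{\max(0,\,1/2-1/p)},\qquad\sup_W\frac{H(W)}{W}=k^{1-1/p}.$$
Apply Theorems 3.1 and 4.1 with $R=\alpha$. □

In our model, this answers Kim's question in two parts. When change is concentrated on a few answers, as for $p=1$, later phases need far fewer rows than static estimation requires. Under approximate privacy, however, a suitable memoryless mechanism obtains the same saving. When change may be either concentrated or diffuse, as for $p=2$, memory is indispensable. It improves the dependence on $k$ exponentially over every mechanism that restarts in each phase.

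### 5.2 Gradual Replacement of the Population

Theorem 4.1 allows arbitrary rows. For drift in total variation, we can also account for any restrictions that the universe places on them.

Let $X$ be any universe, and let $q_1,\dots,q_k:X\to\{\pm1\}$ be predicates, not all constant. Let $d$ be the largest number of these predicates on which all $2^d$ sign patterns occur.

**Theorem 5.2.** Suppose that the distributions of consecutive phases on $X$ are within total variation distance $\Delta$, where $0<\Delta\le\alpha$. The least phase size that permits $(\varepsilon,\delta)$-private tracking of these predicates is
$$n=\tilde\Theta\Big(1+\frac{\Delta}{\alpha^3}+\frac{\Delta\sqrt d}{\varepsilon\alpha^2}\Big).$$

*Proof.* By the Sauer–Shelah lemma, there are at most $(k+1)^d$ distinct vectors $q(x)=(q_1(x),\dots,q_k(x))$. The means have drift $\mathcal D=2\Delta\operatorname{conv}(\pm q(X))$, for which $R=2\Delta$.

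If $2\Delta W\le\alpha$, then $H(W)=0$. Otherwise we use the sampling argument of [BLR08]. By Hoeffding's inequality, every point of $W\mathcal D$ is within $\alpha$ of an average of $O((\Delta W/\alpha)^2\ln(2k))$ vertices. Thus
$$H(W)\le C(\Delta W/\alpha)^2\,d\ln^2(2k).$$
Theorem 3.1 gives the upper bound.

For the lower bound, let $S$ index $d$ predicates on which all patterns occur, and let $u^y\in q(X)$ realize the pattern $y$. Choose any $x^\circ\in q(X)$, and put $b=10\alpha$ and $w=\lceil b/\Delta\rceil\le11\alpha/\Delta$.

The hard streams use only rows from $X$, and they move by at most $b/w\le\Delta$ in total variation per phase. Lemma 4.4 with $\kappa'=1$ gives $n\ge\Delta\sqrt d/(C\varepsilon\alpha^2)$.

Finally, take two rows that differ on a predicate. Move their mixing weights from $(\frac12,\frac12)$ to $(\frac12\pm\alpha,\frac12\mp\alpha)$ over $\lceil\alpha/\Delta\rceil$ phases. The two-stream argument in Theorem 4.1 gives $n\ge\Delta/(C\alpha^3)$. □

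For comparison, private multiplicative weights on a window of $\alpha/\Delta$ phases gives the bound $n=\tilde O(1+\Delta\sqrt d/(\varepsilon\alpha^3))$. Theorem 5.2 removes a factor $1/\alpha$ from the cost of privacy. Once $\alpha\le\varepsilon/\sqrt d$, private tracking needs no more data than non-private tracking, up to logarithmic factors.

## 6 Conclusion

We have characterized, up to logarithmic factors, the symmetric convex drift models under which a growing database can be tracked privately. The deciding quantity is the description length of the change at each time scale. With memory and approximate privacy, this length may grow quadratically with the scale. Without either one, it may grow only linearly.

Three questions remain. We have not optimized the logarithmic factors. For a general drift set, the cover prior may be exponentially large, and we do not know an efficient substitute. Finally, Theorem 5.2 handles every family of predicates for one notion of drift, while Theorem 4.1 handles every drift set for unrestricted rows. A characterization covering an arbitrary universe together with an arbitrary drift set is open.
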